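# A Short Proof of the Subdifferential Formula for Orthogonally Invariant Matrix Norms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short proof is given of Watson's formula for the subdifferential of an orthogonally invariant norm on real $m\times n$ matrices, in its known stronger form without a convex hull. Only the existence of the singular value decomposition and the triangle inequality are used. The point is that a singular value decomposition of the sum of a matrix and one of its subgradients diagonalizes both. The companion formula for operator norms is included, with a standard proof.

## 1. INTRODUCTION

For real $m\times n$ matrices write $\langle X,Y\rangle=\operatorname{trace}(X^TY)$. Given a norm on these matrices, $G$ is called a subgradient of the norm at $A$ if

$$\|B\|\geqslant\|A\|+\langle B-A,G\rangle\qquad\text{for all }B\in\mathbb R^{m\times n}.\tag{1.1}$$

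The subgradients form the subdifferential $\partial\|A\|$, which is convex, being an intersection of half-spaces. The same notation is used for norms of vectors. By transposing if necessary, we may take $m\geqslant n$.

The main theorem of Watson [10, Theorem 2] describes $\partial\|A\|$ for every orthogonally invariant norm in terms of the singular value decompositions of $A$. Section 2 proves this theorem directly from (1.1). The proof involves no perturbation theory, differentiation, separation theorem, dual norm or trace inequality, and repeated or zero singular values need no separate treatment. Watson's directional derivative formula and von Neumann's trace inequality, on which earlier proofs rest, are then obtained as consequences. Section 3 covers the other class considered in [10], the operator norms. All the formulas are known; the contribution is the proof of Theorem 1.

## 2. ORTHOGONALLY INVARIANT NORMS

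A norm is orthogonally invariant if $\|UXV^T\|=\|X\|$ for every $X$ and all orthogonal $U\in\mathbb R^{m\times m}$, $V\in\mathbb R^{n\times n}$. The inner product has the same invariance, so (1.1) gives

$$G\in\partial\|A\|\quad\Longleftrightarrow\quad U^TGV\in\partial\|U^TAV\|.\tag{2.1}$$

For $\mathbf x\in\mathbb R^n$, let $\operatorname{Diag}\mathbf x$ be the $m\times n$ matrix with $(i,i)$ entry $x_i$ and zeros elsewhere; such matrices are called diagonal. A singular value decomposition (SVD) of $A$ is a factorization

$$A=U\Sigma V^T,\qquad \Sigma=\operatorname{Diag}\boldsymbol\sigma,\qquad\sigma_1\geqslant\cdots\geqslant\sigma_n\geqslant0,$$

with $U$ and $V$ orthogonal. Every matrix has one, and $\boldsymbol\sigma=\boldsymbol\sigma(A)$ depends only on $A$. Put

$$\phi(\mathbf x)=\|\operatorname{Diag}\mathbf x\|.\tag{2.2}$$

Then $\phi$ is a symmetric gauge function, that is, a norm unchanged by permutations and sign changes of the coordinates, and $\|A\|=\phi(\boldsymbol\sigma(A))$ for all $A$. Taking $A$ diagonal shows that no other symmetric gauge function has this property, so $\phi$ is the function used in [10].

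Watson's proof expands the singular values of $A+\gamma R$ by Rellich's analytic perturbation theory, computes the directional derivative of the norm, and ends with a separation argument. The formula was studied further by Ziętak [11]. Lewis [4] obtained it without the convex hull, and for convex functions as well as norms, from von Neumann's trace inequality [7] and its case of equality. That derivation is brief, but the case of equality is itself a theorem on simultaneous diagonalization, and it carries the main difficulty. The trace inequality also underlies the recent treatments of Bùi, Bùi and Clason [2] and Noferini and Poloni [8, Lemma 2.18]. Lewis and Sendov [5], who allow nonconvex functions, differentiate along the orthogonal groups to show that $A^TG$ and $AG^T$ are symmetric, and then apply a simultaneous diagonalization theorem.

The closest argument to the present one is that of Drusvyatskiy and Paquette [3]. Following Moreau [6], they regard $A$ as a proximal point of $A+\alpha G$ for some $\alpha>0$, and they then appeal to the case of equality in the trace inequality. The idea of looking at $A+G$ comes from this proximal viewpoint. What appears to be new is that the following classical inequality then suffices for both inclusions. Its proof by averaging is also classical; see Bhatia [1].

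**LEMMA.** *Let $X_0$ be obtained from $X$ by replacing the off-diagonal entries with zeros. Then $\|X_0\|\leqslant\|X\|$ for every orthogonally invariant norm.*

*Proof.* For $\boldsymbol\varepsilon\in\{-1,1\}^m$, the matrix with entries $\varepsilon_i\varepsilon_jX_{ij}$ comes from $X$ by changing the signs of some rows and columns, so it has norm $\|X\|$. The average of these $2^m$ matrices is $X_0$, and the triangle inequality applies. ∎

**THEOREM 1.** *Let $\|\cdot\|$ be an orthogonally invariant norm on $\mathbb R^{m\times n}$, let $\phi$ be given by (2.2), and let $A$ have singular values $\boldsymbol\sigma$. Then*

$$\partial\|A\|=\{U(\operatorname{Diag}\mathbf d)V^T:\ A=U\Sigma V^T\text{ is an SVD},\ \mathbf d\in\partial\phi(\boldsymbol\sigma)\}.\tag{2.3}$$

*Proof.* Let $A=U\Sigma V^T$ be an SVD and let $\mathbf d\in\partial\phi(\boldsymbol\sigma)$. For any matrix $B$, with diagonal $\mathbf b\in\mathbb R^n$, the Lemma gives

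$$\|B\|\geqslant\phi(\mathbf b)\geqslant\phi(\boldsymbol\sigma)+(\mathbf b-\boldsymbol\sigma)^T\mathbf d=\|\Sigma\|+\langle B-\Sigma,\operatorname{Diag}\mathbf d\rangle.$$

Thus $\operatorname{Diag}\mathbf d\in\partial\|\Sigma\|$, and $U(\operatorname{Diag}\mathbf d)V^T\in\partial\|A\|$ by (2.1).

Conversely, let $G\in\partial\|A\|$. Take $U$ and $V$ from an SVD of $A+G$, and put $A'=U^TAV$ and $G'=U^TGV$, so that $G'\in\partial\|A'\|$ by (2.1). Let $N$ be the off-diagonal part of $A'$. Since $A'+G'$ is diagonal, the off-diagonal part of $G'$ is $-N$. The Lemma and (1.1) now give

$$\|A'\|\geqslant\|A'-N\|\geqslant\|A'\|-\langle N,G'\rangle=\|A'\|+\langle N,N\rangle.\tag{2.4}$$

Hence $N=0$, so both $A'$ and $G'$ are diagonal.

They remain diagonal if columns of $V$ are changed in sign, or if one permutation is applied to the first $n$ columns of both $U$ and $V$. We may therefore arrange that $A'=\Sigma$ and $G'=\operatorname{Diag}\mathbf d$ for some $\mathbf d$. For this pair, (1.1) with $B=\operatorname{Diag}\mathbf x$ reads $\phi(\mathbf x)\geqslant\phi(\boldsymbol\sigma)+(\mathbf x-\boldsymbol\sigma)^T\mathbf d$. Thus $\mathbf d\in\partial\phi(\boldsymbol\sigma)$. ∎

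Since $\partial\|A\|$ is convex, the right side of (2.3) equals its own convex hull. This gives [10, Theorem 2] as stated there. The rest of this section consists of extensions and consequences.

**REMARK.** The proofs above use only the invariance and convexity of the norm. So (2.3) holds, by the same proof, for every orthogonally invariant convex function $f:\mathbb R^{m\times n}\to\mathbb R\cup\{+\infty\}$ at every $A$ where $f$ is finite, with $\phi(\mathbf x)=f(\operatorname{Diag}\mathbf x)$.

For complex matrices and unitary invariance, use conjugate transposes and $\langle X,Y\rangle=\operatorname{Re}\operatorname{trace}(X^*Y)$. The diagonal matrix $X_0$ and its complex conjugate differ by a unitary factor, so one more average gives $\|\operatorname{Re}X_0\|\leqslant\|X\|$. The proof then applies with $\mathbf b$ the real part of the diagonal of $B$, and with $N=A'-\operatorname{Re}A'_0$.

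The starting point of Watson's argument, [10, Theorem 1], can now be deduced. Let $\mathbf u_i$ and $\mathbf v_i$ be the columns of $U$ and $V$.

**COROLLARY.** *Under the hypotheses of Theorem 1, for each $R\in\mathbb R^{m\times n}$ some SVD of $A$ satisfies*

$$\lim_{\gamma\to0+}\frac{\|A+\gamma R\|-\|A\|}{\gamma}=\max_{\mathbf d\in\partial\phi(\boldsymbol\sigma)}\sum_{i=1}^nd_i\,\mathbf u_i^TR\mathbf v_i.$$

*Proof.* For any norm, the limit equals the maximum of $\langle R,G\rangle$ over $G\in\partial\|A\|$ [9, Theorem 23.4]. By (2.3), this is the maximum of the displayed sum over all SVDs of $A$ and all $\mathbf d\in\partial\phi(\boldsymbol\sigma)$. Choose an SVD at which it is attained. ∎

The first two examples recover the special cases worked out in [10]. In each, an SVD of $A$ is fixed and partitioned as $U=[U_1\ U_2]$, $V=[V_1\ V_2]$.

**EXAMPLE 1.** For the spectral norm, $\phi$ is the $l_\infty$ norm. Suppose that $A\neq0$ and that $\sigma_1$ has multiplicity $t$, and give $U_1$ and $V_1$ $t$ columns each. Then $\partial\phi(\boldsymbol\sigma)$ consists of the nonnegative vectors with sum 1 supported on the first $t$ coordinates. As the SVD varies, the leading blocks run through the pairs $U_1Q$, $V_1Q$ with $Q$ orthogonal. Indeed, $V_1$ spans an eigenspace of $A^TA$, and $U_1=AV_1/\sigma_1$. By (2.3) and the spectral theorem,

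$$\partial\|A\|=\{U_1HV_1^T:\ H\in\mathbb R^{t\times t}\text{ symmetric positive semidefinite},\ \operatorname{trace}H=1\}.$$

**EXAMPLE 2.** For the trace norm, $\phi$ is the $l_1$ norm. Give $U_1$ and $V_1$ $r=\operatorname{rank}A$ columns each. Then $\mathbf d\in\partial\phi(\boldsymbol\sigma)$ means that $d_i=1$ for $i\leqslant r$ and $|d_i|\leqslant1$ for $i>r$. The product $U_1V_1^T$ is the same for every SVD, since it equals $A$ times the pseudoinverse of $(A^TA)^{1/2}$. The trailing blocks run through the pairs $U_2Y$, $V_2Z$ with $Y$ and $Z$ arbitrary orthogonal matrices. Hence

$$\partial\|A\|=\{U_1V_1^T+U_2TV_2^T:\ T\in\mathbb R^{(m-r)\times(n-r)}\text{ has no singular value exceeding }1\}.$$

**EXAMPLE 3.** The trace inequality and its case of equality also follow; for another variational derivation, see [5]. Fix $C\in\mathbb R^{m\times n}$, and let $f(X)$ be the maximum of $\langle X,G\rangle$ over the compact set of matrices $G$ with $\boldsymbol\sigma(G)=\boldsymbol\sigma(C)$. This function is convex and orthogonally invariant. Any maximizer $G$ for $X=A$ is a subgradient at $A$, because

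$$f(B)\geqslant\langle B,G\rangle=f(A)+\langle B-A,G\rangle.$$

By the Remark, $G=U(\operatorname{Diag}\mathbf d)V^T$ for some SVD $A=U\Sigma V^T$.

By maximality, no sign change or permutation of $\mathbf d$ increases $\boldsymbol\sigma^T\mathbf d$. Thus $d_i\geqslant0$ if $\sigma_i>0$, and if $\sigma_i=0$ this can be arranged by changing the sign of $\mathbf v_i$. Likewise $d_i\geqslant d_j$ if $\sigma_i>\sigma_j$, and among equal singular values the $d_i$ can be sorted by permuting columns. Then $\mathbf d=\boldsymbol\sigma(C)$, and so

$$\langle A,C\rangle\leqslant f(A)=\boldsymbol\sigma(A)^T\boldsymbol\sigma(C).$$

If equality holds, we may take $G=C$, so $A$ and $C$ have SVDs with the same $U$ and $V$.

## 3. OPERATOR NORMS

Given norms $\|\cdot\|_a$ on $\mathbb R^m$ and $\|\cdot\|_b$ on $\mathbb R^n$, the associated operator norm is

$$\|X\|=\max_{\|\mathbf v\|_b=1}\|X\mathbf v\|_a.\tag{3.1}$$

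As in [10], let $\Phi(A)$ be the set of pairs $(\mathbf v,\mathbf w)$ such that $\|\mathbf v\|_b=1$ and, for some $\mathbf u$ with $\|\mathbf u\|_a=1$,

$$A\mathbf v=\|A\|\mathbf u,\qquad\mathbf w\in\partial\|\mathbf u\|_a.$$

The next result is [10, Theorem 4]. Its proof is the usual argument for the subdifferential of a support function (compare [9, Corollary 23.5.3]), and no novelty is claimed for it. Taking $B=0$ and $B=2A$ shows that, for any norm, (1.1) is equivalent to

$$\langle A,G\rangle=\|A\|\qquad\text{and}\qquad\langle X,G\rangle\leqslant\|X\|\ \text{ for all }X.\tag{3.2}$$

**THEOREM 2.** *For the norm (3.1) and every $A\in\mathbb R^{m\times n}$,*

$$\partial\|A\|=\operatorname{conv}\{\mathbf w\mathbf v^T:(\mathbf v,\mathbf w)\in\Phi(A)\}.$$

*Proof.* Let $\|\cdot\|_a^*$ be the dual of $\|\cdot\|_a$, and put

$$K=\{\mathbf w\mathbf v^T:\|\mathbf v\|_b=\|\mathbf w\|_a^*=1\}.$$

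Then $\|X\|=\max_{H\in K}\langle X,H\rangle$. Since $\operatorname{conv}K$ is compact, any point outside it can be strictly separated from it. The second condition in (3.2) therefore says exactly that $G\in\operatorname{conv}K$. As $\langle A,H\rangle\leqslant\|A\|$ on $K$, a convex combination of elements of $K$ with positive weights satisfies the first condition if and only if each element does. It remains to check that

$$\Phi(A)=\{(\mathbf v,\mathbf w):\ \|\mathbf v\|_b=\|\mathbf w\|_a^*=1,\ \mathbf w^TA\mathbf v=\|A\|\}.$$

For $\|\mathbf u\|_a=1$, the vector form of (3.2) shows that $\mathbf w\in\partial\|\mathbf u\|_a$ if and only if $\mathbf w^T\mathbf u=\|\mathbf w\|_a^*=1$. So $\Phi(A)$ is contained in the right side. Conversely, a pair on the right satisfies $\|A\|=\mathbf w^TA\mathbf v\leqslant\|A\mathbf v\|_a\leqslant\|A\|$. If $A\neq0$, take $\mathbf u=A\mathbf v/\|A\|$. If $A=0$, take any $\mathbf u$ with $\|\mathbf u\|_a=\mathbf w^T\mathbf u=1$. ∎

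As in the Corollary, it follows that the directional derivative of (3.1) at $A$ in the direction $R$ is the maximum of $\mathbf w^TR\mathbf v$ over $\Phi(A)$. This is [10, Theorem 3].
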